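\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bby}{\bar{\mathbf{y}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\REG}{\mathrm{REGRET}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Regret for Online Learning\\ with Weak Preference Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax regret of online learning with $\alpha$-informative preference feedback. In this model of Shivaswamy and Joachims, the user's correction recovers only a fraction $\alpha$ of the utility that a prediction gave up. With $N$ features and no noise, the best horizon-free bound on the total regret available so far is $O(\sqrt N/\alpha)$. We give a deterministic polynomial-time algorithm with total regret $O(N\log(1+1/(\alpha\sqrt N)))$, so that the cost of weak feedback is logarithmic rather than linear in $1/\alpha$. The algorithm tolerates arbitrary noise, and a matching lower bound shows that its regret is optimal in $\alpha$, the dimension, the horizon and the amount of noise together. If the user never returns a worse object, a variant that is not told $\alpha$ loses only a triply logarithmic factor.
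\end{abstract}

\section{Introduction}

People who correct an interactive system seldom correct it fully. They repair one flaw that catches their eye and leave the others in place. Two examples are typical:
\begin{description}
\item[Ranking:] A click promotes one result by a few positions, while far better documents stay on a page that the user never opens.
\item[Translation:] An editor replaces one word in a long machine translation that has many other errors.
\end{description}
Each correction points in the right direction, but it may recover only a tiny fraction $\alpha$ of the lost utility. We ask how much regret such weak feedback must cause.

Shivaswamy and Joachims \cite{SJ11} introduced this model, later named coactive learning \cite{SJ12}. With unit norms and no noise, their Preference Perceptron has total regret $O(\sqrt T/\alpha)$ over $T$ rounds. Much of the later progress concerns the case $\alpha=1$, known as contextual recommendation or online inverse linear optimization. In dimension $N$, the regret there was reduced to $O(N\log T)$ \cite{GGK21,STBO25}, then to $O(N)$ (see \cite{Cai26}, which credits a first, inefficient bound of this order to Dewasurendra), and then to the optimal $O(\sqrt N)$ \cite{Sak26a}. Gupta et al.\ \cite{Gup26} attained this rate in deterministic polynomial time, and Zhou \cite{Zhou26} did so with $O(N^2)$ work per round. These last two algorithms bound the sum of the user's improvements, so they have regret $O(\sqrt N/\alpha)$ for general $\alpha$. Closest to our work is the small-loss bound of Sakaue \cite[Theorem 1]{Sak26b}. By the same reasoning it gives $\Xi/\alpha+O(\sqrt N+N^{1/4}\sqrt{\Xi})/\alpha$ when the total noise is $\Xi$. All of these horizon-free guarantees are linear in $1/\alpha$. Volume arguments as in \cite{GGK21} can be run at a finer resolution to give a logarithmic dependence on $1/\alpha$ for noise-free feedback, but the resulting bounds grow with $T$.

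We show that the minimax total regret, for $N\ge3$, is
\begin{align}
\label{eq:minimax}
\Theta\left(\min\left\{T,\ \frac{\Xi}{\alpha}+n\log\Big(1+\frac{1}{\alpha\sqrt n}\Big)\right\}\right),\qquad n=\min\{N,T\}.
\end{align}
For long horizons and no noise, the known rate $\sqrt N/\alpha$ is thus optimal only when $\alpha$ is at least of order $1/\sqrt N$. Below that threshold the dependence on $1/\alpha$ improves exponentially. At $\alpha=1/N$, for instance, $N^{3/2}$ becomes $N\log N$.

The next sections recall the model, give the algorithm with its regret bounds, and state the lower bound. All proofs are in the appendices.

\section{Online Preference Learning Model}

In round $t$ the learner sees a context $\bx_t\in\mathcal X$, presents an object $\by_t\in\mathcal Y$, and gets back an object $\bby_t\in\mathcal Y$. Contexts and feedback may depend on everything that precedes them. The user's utility is $U(\bx,\by)=\bw^{*\top}\phi(\bx,\by)$. The vector $\bw^*\in\mathbf R^N$ is hidden, while the feature map $\phi$ and a bound $\|\phi(\bx,\by)\|\le R$ are known. As in \cite{SJ11}, we assume that linear functions of $\phi(\bx,\cdot)$ can be maximized over $\mathcal Y$. With $\by_t^*$ a maximizer of $U(\bx_t,\cdot)$, the average regret is
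\[
\REG_T:=\frac1T\sum_{t=1}^T\big(U(\bx_t,\by_t^*)-U(\bx_t,\by_t)\big),
\]
and the total regret is $T\cdot\REG_T$.

Let $g_t:=U(\bx_t,\bby_t)-U(\bx_t,\by_t)$ be the unobserved gain of the correction. Feedback is \emph{$\alpha$-informative}, for $\alpha\in(0,1]$ and slacks $\xi_t\ge0$, if
\begin{align}
\label{eq:inf}
g_t\ \ge\ \alpha\big(U(\bx_t,\by_t^*)-U(\bx_t,\by_t)\big)-\xi_t .
\end{align}
This includes the equality form written in \cite{SJ11}. The total noise $\Xi$ in \eqref{eq:minimax} is a bound on $\sum_t\xi_t$. We write $a^-=\max\{-a,0\}$, so that $g_t^-\le\xi_t$. We call feedback \emph{harmless} if $g_t\ge0$ for all $t$. Harmless feedback may still have large slacks.

Our bounds are stated through the feedback directions and the rate function
\[
\bv_t:=\frac{\phi(\bx_t,\bby_t)-\phi(\bx_t,\by_t)}{2R},
\qquad
B_\alpha(n):=n\log\Big(1+\frac1{\alpha\sqrt n}\Big).
\]
Logarithms are natural. Note that $\|\bv_t\|\le1$ and $B_\alpha(n)\le\sqrt n/\alpha$. Also, $B_\alpha(n)/\sqrt n$ increases with $n$ and $B_\alpha(n)/n$ decreases.

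\section{Algorithm}

The algorithm keeps one ellipsoid for each scale $\eps_j=2^{-j}\eps_0$, where $\eps_0\in(0,2]$. All ellipsoids have the same center $\bw$, which is used to predict. Ellipsoid $j$ is given by a symmetric positive definite $N\times N$ matrix $A_j$, and its half-width along $\bv$ is $\|A_j\bv\|$. Define
\begin{align*}
\Psi(\bw,A)&:=\tfrac12\big(\|\bw\|^2+\|A\|_F^2-N\big)-\log\det A\ \ge 0,\\
\ell(m,s)&:=\max_{0\le p\le1}\big\{p(1-p)s-pm\big\}\qquad(s\ge0).
\end{align*}
The regularizer $\Psi$ keeps an ellipsoid from collapsing. The smoothed hinge $\ell$ equals $(s-m)^2/(4s)$ if $|m|<s$ and $m^-$ otherwise. It charges an ellipsoid of half-width $s$ for crossing a hyperplane from which its center has margin $m$. In round $t$ the algorithm minimizes the convex function
\begin{align*}
F_t(\bw,A_0,\dots,A_t)&:=\sum_{j=0}^t\lambda_{t,j}\Psi(\bw,A_j)+\sum_{\tau<t}f_\tau,\qquad\text{where}\\
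f_\tau&:=-b_\tau\bv_\tau^\top(\bw-\bw_\tau)+\sum_{j=k_\tau+1}^{\tau}c_{\tau,j}\,\ell\big(\bv_\tau^\top(\bw-\bw_\tau),\|A_j\bv_\tau\|\big).
\end{align*}
Figure~\ref{fig:alg} gives the procedure, and the weights $\lambda,b,c$ are specified below.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE $\delta_t\leftarrow\eps_t\big/\big(20+\sum_{j\le t}\lambda_{t,j}/\eps_j\big)$
\STATE Find $(\bw_t,A_{t,0},\dots,A_{t,t})$ within Euclidean distance $\delta_t$ of the minimizer of $F_t$
\STATE Given $\bx_t$, show a maximizer $\by_t$ of $\bw_t^\top\phi(\bx_t,\cdot)$
\STATE Form $\bv_t$ from the user's reply $\bby_t$
\STATE $k_t\leftarrow$ the largest $j\in\{0,\dots,t\}$ with $\|A_{t,j}\bv_t\|\le\eps_j$, or $-1$ if there is none
\STATE Set the weights $b_t$ and $c_{t,j}$, and store $f_t$
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{\label{fig:alg}Concentric Ellipsoids.}
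\end{figure}

The analysis tracks the minimum of $F_t$. Ellipsoid $k_t$ is narrow along $\bv_t$, so it holds the center in place, and the linear term of $f_t$ can lower the minimum only a little. Ellipsoid $k_t+1$ is wide for its scale, so cutting it raises the minimum by enough to cover this loss. This balance removes the horizon from the bound. If every ellipsoid is wide, a cut at the coarsest scale pays for the largest regret that one round can have, however small the gain $g_t$ was. This is what replaces $1/\alpha$ by a logarithm.

Several ingredients come from earlier work. The outer scheme is follow-the-regularized-leader, and a single scale is a soft-margin form of the inscribed ellipsoid method \cite{TKE88}. Treating feedback as a cut through $\bw_t$ follows \cite{GGK21}. Potentials at geometrically spaced scales appear in \cite{LPS21,Sak26a}, and a trade-off like the one governed by $\gamma$ below appears in \cite{Sak26b}. What we add is the coupling of the scales through a common center, together with the accounting just described.

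\paragraph{Weights for a given $\alpha$.} For $\gamma\in(0,1]$ and an integer $n\ge1$, let
\[
\eps_0=\min\{2,\,24\alpha\sqrt n\},\qquad \lambda_{t,j}=240\,\eps_j/\gamma .
\]
If $k_t=-1$, set $b_t=0$ and $c_{t,0}=1$. Otherwise set $b_t=1$ and, if $k_t<t$, set $c_{t,k_t+1}=\gamma$. All other $c_{t,j}$ are zero. We run the algorithm in phases, starting with $n=1$. As soon as the directions received in the current phase span $n$ dimensions, we double $n$ and restart from scratch.

\begin{theorem}
\label{thm:main}
Let $d=\max\{1,\dim\operatorname{span}(\bv_1,\dots,\bv_T)\}\le\min\{N,T\}$. There is a universal constant $C$ such that, for every $T$, every $\bw^*$ and all feedback satisfying \eqref{eq:inf}, the algorithm with these weights has
\begin{align}
\label{eq:main}
\REG_T\le\frac1{\alpha T}\sum_{t=1}^T\big(\xi_t+\gamma g_t^-\big)+\frac{CR\|\bw^*\|}{\gamma T}\;d\log\Big(1+\frac1{\alpha\sqrt d}\Big).
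\end{align}
Round $t$ takes one maximization over $\mathcal Y$ and $\mathrm{poly}(N,t,\log\frac1\alpha,\log\frac1\gamma)$ operations on real numbers.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The algorithm needs none of $T$, $d$, $\|\bw^*\|$ or the slacks. For comparison, Theorem 1 of \cite{SJ11} bounds $\REG_T$ by $\frac1{\alpha T}\sum_t\xi_t+\frac{2R\|\bw^*\|}{\alpha\sqrt T}$. Our noise term is at most $1+\gamma$ times theirs, and it is the same for harmless feedback. Since $B_\alpha(d)\le\sqrt T/\alpha$, for fixed $\gamma$ our second term never exceeds theirs by more than a constant factor, whatever the dimension.

\paragraph{Weights for an unknown $\alpha$.} For harmless feedback, one choice of weights serves all $\alpha$ at once. It gives more weight to a scale each time that scale is cut. Let $\eps_0=2$ and $L_j=\log(7/\eps_j)$, and do not restart. With this $\eps_0$ the case $k_t=-1$ never occurs (Lemma~\ref{lem:sum}). For $j=2^i$ with $i=0,1,\dots$, put
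\[
M_{t,j}=\#\{\tau<t: k_\tau<j\le\tau\},\qquad
Y_{t,j}=\Big(1+\frac1{1152NL_j}\Big)^{M_{t,j}},\qquad
\mu_{t,j}=\frac{Y_{t,j}}{(i+1)^2L_j},
\]
and put $\mu_{t,j}=0$ for all other $j$. The weights are
\[
\lambda_{t,j}=2^{-j/2}+\mu_{t,j},\qquad c_{t,j}=\frac{\lambda_{t,j}}{24\eps_j},\qquad b_t=\frac{2^{k_t/2}}{128}.
\]

\begin{theorem}
\label{thm:adaptive}
There is a universal constant $C$ such that, under harmless feedback, the algorithm with these weights has
\[
\REG_T\le\frac1{\alpha T}\sum_{t=1}^T\xi_t+\frac{CR\|\bw^*\|}{T}\,B_\alpha(N)\,\log\log\log\Big(100+\frac1{\alpha\sqrt N}\Big)
\]
simultaneously for all $T$, all $\alpha\in(0,1]$ and all slacks satisfying \eqref{eq:inf}. Round $t$ takes one maximization over $\mathcal Y$ and $\mathrm{poly}(N,t)$ operations on real numbers.
\end{theorem}

This is proved in Appendix~\ref{app:adaptive}.

\section{Lower Bound}

For $\alpha=1$, total regret of order $\sqrt{\min\{N,T\}}$ is known to be unavoidable \cite{SJ12,STBO25}. Those constructions hide one sign in each coordinate of $\bw^*$. We add a user who corrects only a few wrong signs at a time, and who delays each such correction with a binary search on a feature of little value.

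\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $N\ge3$, $T\ge1$, $\alpha\in(0,1]$ and $\Xi\ge0$. For every learner, which may be randomized and may know these parameters, there is an instance with $R=1$, a fixed $\bw^*$ of norm at most $1$, and harmless $\alpha$-informative feedback with $\sum_t\xi_t\le\Xi$, on which
\[
\mathbf E[\REG_T]\ge c\,\min\left\{1,\ \frac{\Xi}{\alpha T}+\frac{B_\alpha(\min\{N,T\})}{T}\right\}.
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main} for $\gamma=1$ and the trivial bound $\REG_T\le2R\|\bw^*\|$, it establishes \eqref{eq:minimax}.

\section{Conclusions}

The optimal total regret under noise-free $\alpha$-informative feedback is bounded in the horizon and grows only logarithmically as $\alpha$ tends to zero. A deterministic algorithm based on convex programming attains it, along with the optimal dependence on noise. Our contribution is theoretical: we ran no experiments, the constants are large, and a round costs far more than in \cite{SJ11,Zhou26}. Theorem~\ref{thm:main} also takes $\alpha$ as an input, unlike the algorithms of \cite{SJ11,Sak26b}. We leave open whether the triple logarithm in Theorem~\ref{thm:adaptive} is necessary, and whether that theorem extends to feedback that is not harmless.

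\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{Cai26}
Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang.
Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

\bibitem{GGK21}
S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider.
Contextual recommendations and low-regret cutting-plane algorithms. In \emph{NeurIPS}, 2021.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Gup26}
A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff.
Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem{LPS21}
A.~Liu, R.~Paes Leme, and J.~Schneider.
Optimal contextual pricing and extensions. In \emph{SODA}, 2021.

\bibitem{Sak26a}
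S.~Sakaue.
Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

\bibitem{Sak26b}
S.~Sakaue.
Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem{STBO25}
S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki.
Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. In \emph{NeurIPS}, 2025.

\bibitem{SJ11}
P.~K. Shivaswamy and T.~Joachims.
Online learning with preference feedback. arXiv:1111.0712, 2011.

\bibitem{SJ12}
P.~Shivaswamy and T.~Joachims.
Online structured prediction via coactive learning. In \emph{ICML}, 2012.

\bibitem{TKE88}
S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh.
The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37:226--230, 1988.

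\bibitem{Zhou26}
Z.~Zhou.
Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.

\end{thebibliography}
\end{footnotesize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first show that the objective at one scale grows when its ellipsoid is moved or deformed. We then sum over scales and rounds, and finally convert the result into a regret bound.

From its definition, $\ell$ is convex, is nondecreasing in $s$, and satisfies $0\le\ell(m,s)\le m^-+s/4$. For $s>0$ the maximizing $p$ is unique, so $\ell$ is differentiable with gradient $(-p,\,p(1-p))$. If $0<p<1$, then $m=(1-2p)s$. Gradients in $A$ are taken within the symmetric matrices.

\begin{lemma}
\label{lem:growth}
Let $G(\bw,A)=\Psi(\bw,A)+\sum_ia_i\,\ell(\bv_i^\top(\bw-\bw_i),\|A\bv_i\|)$ be a finite sum with $a_i\ge0$ and $\bv_i\ne\mathbf 0$. Suppose that $\nabla_AG(\bw,A)=0$. Then $A\preceq I$, and for all $\bw'$ and $A'\succ0$,
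\[
D:=G(\bw',A')-G(\bw,A)-\nabla_\bw G(\bw,A)^\top(\bw'-\bw)\ \ge\ \min\Big\{\frac{\rho^2}{18},\frac{\rho}{36}\Big\},
\]
where $\rho^2=\|A^{-1}(\bw'-\bw)\|^2+\|(A'-A)A^{-1}\|_F^2$.
\end{lemma}

\begin{proof}
Along a ray from $(\bw,A)$, the quantity $D$ is convex and starts at zero, while $\rho$ grows linearly. So it suffices to show $D\ge\rho^2/18$ when $\rho\le1/2$.

Let $(m_i,s_i)$ and $(m_i',s_i')$ be the arguments of the $i$th hinge at the two points, and let $p_i$ be the maximizer at $(m_i,s_i)$. Put $\bz_i=A\bv_i/s_i$, a unit vector, and $\omega_i=a_ip_i(1-p_i)s_i$. With
\[
H=I+\sum_ia_ip_i(1-p_i)\,\bv_i\bv_i^\top/s_i,
\]
the condition $\nabla_AG=0$ reads $AH+HA=2A^{-1}$. As $A\succ0$, this linear equation has the unique solution $H=A^{-2}$. Multiplying by $A$ on both sides gives
\begin{align}
\label{eq:john}
A^2+\sum_i\omega_i\bz_i\bz_i^\top=I .
\end{align}
In particular, $A\preceq I$.

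Put $\bh=A^{-1}(\bw'-\bw)$ and $X=(A'-A)A^{-1}$. Then $m_i'-m_i=s_i\bh^\top\bz_i$ and $s_i'=s_i\|\bz_i+X\bz_i\|$. Since $\nabla_AG=0$, the quantity $D$ is the Bregman divergence of $G$. Term by term, it equals
\begin{align*}
D={}&\tfrac12\|A\bh\|^2+\tfrac12\|XA\|_F^2+\big[\tr X-\log\det(I+X)\big]\\
&+\sum_i\omega_i\big[\|\bz_i+X\bz_i\|-1-\bz_i^\top X\bz_i\big]
+\sum_ia_i\big[\ell(m_i',s_i')+p_im_i'-p_i(1-p_i)s_i'\big].
\end{align*}
We bound the three kinds of brackets in turn.

The matrix $X$ is similar to the symmetric matrix $A^{-1/2}(A'-A)A^{-1/2}$, so its eigenvalues $\nu$ are real, and $|\nu|\le\|X\|_F\le1/2$. In this range $\nu-\log(1+\nu)\ge\nu^2/3$. The first bracket is therefore at least $\tr(X^2)/3$, which is nonnegative.

The second bracket equals
\[
\frac{\|X\bz_i\|^2-(\bz_i^\top X\bz_i)^2}{\|\bz_i+X\bz_i\|+1+\bz_i^\top X\bz_i}
\ \ge\ \frac{\|X\bz_i\|^2-\|S\bz_i\|^2}{3},\qquad S:=\frac{X+X^\top}2,
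\]
because the numerator on the left is nonnegative, the denominator lies in $[1,3]$, and $|\bz_i^\top X\bz_i|\le\|S\bz_i\|$.

For the third bracket, let $\eta_i=(1-2p_i)(s_i'-s_i)/s_i-\bh^\top\bz_i$. Then
\begin{align}
\label{eq:eta}
|\eta_i+\bh^\top\bz_i|\le\|X\bz_i\|,\qquad\text{and hence}\qquad|\eta_i|\le1.
\end{align}
We claim that $a_i$ times the bracket is at least $\omega_i\eta_i^2/2$. If $p_i\in\{0,1\}$, then $\omega_i=0$ and the bracket is nonnegative. Otherwise $s_i\eta_i=(1-2p_i)s_i'-m_i'$. Take $p=p_i+p_i(1-p_i)\eta_i\in[0,1]$ in the definition of $\ell(m_i',s_i')$. This shows that the bracket is at least
\[
p_i(1-p_i)s_i\eta_i^2-p_i^2(1-p_i)^2s_i'\eta_i^2 .
\]
The claim follows from $p_i(1-p_i)\le1/4$ and $s_i'\le3s_i/2$.

By \eqref{eq:john}, we have $\|XA\|_F^2+\sum_i\omega_i\|X\bz_i\|^2=\|X\|_F^2$ and
$\sum_i\omega_i\|S\bz_i\|^2\le\|S\|_F^2=\frac12(\|X\|_F^2+\tr(X^2))$.
Writing $Q=\|A\bh\|^2+\sum_i\omega_i\eta_i^2$, we obtain
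\[
D\ge\tfrac12Q+\tfrac13\big(\|X\|_F^2+\tr(X^2)-\|S\|_F^2\big)\ge\tfrac12Q+\tfrac16\|X\|_F^2 .
\]
Finally, \eqref{eq:john} and \eqref{eq:eta} give $\|\bh\|^2=\|A\bh\|^2+\sum_i\omega_i(\bh^\top\bz_i)^2\le2Q+2\|X\|_F^2$. Thus $\rho^2\le2Q+3\|X\|_F^2\le18D$.
\end{proof}

\begin{lemma}
\label{lem:sum}
Run Figure~\ref{fig:alg} for $T$ rounds without restarts. Suppose that $\lambda_{t,j}>0$ is nondecreasing in $t$, that $b_t=0$ when $k_t=-1$, and that
\begin{align}
\label{eq:adm}
0\le c_{t,j}\le\frac{\lambda_{t,j}}{24\eps_j}\quad(k_t<j\le t),\qquad
0\le b_t\le\frac{\lambda_{t,k_t}}{40\eps_{k_t}}\quad(k_t\ge0).
\end{align}
Let $e_t=5b_t^2\eps_{k_t}^2/\lambda_{t,k_t}$, with $e_t=0$ when $k_t=-1$. Suppose that $\bv_1,\dots,\bv_T$ span at most $n$ dimensions. For any $\bu$ with $\|\bu\|^2\le n$, the margins $r_t=\bv_t^\top(\bu-\bw_t)$ satisfy
\begin{align}
\label{eq:sum}
\sum_{t=1}^T\Big[b_tr_t+\sum_{j=k_t+1}^tc_{t,j}\Big(\frac{\eps_j}{24}-r_t^-\Big)-e_t\Big]\le\eps_0+n\sum_{j=0}^T\lambda_{T,j}\log\frac7{\eps_j}.
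\end{align}
Moreover, if $\eps_0=2$, then $k_t\ge0$ for all $t$.
\end{lemma}

\begin{proof}
Fix $t$, and drop this index from $\lambda,b,c,k,\delta$ and $\bv$. The function $F_t$ is strongly convex and tends to infinity as any $A_j$ becomes singular. It therefore has a unique minimizer $(\hat\bw,\hat A_0,\dots,\hat A_t)$, at which its gradient vanishes. Up to an affine function of $\bw$, we have $F_t=\sum_j\lambda_jG_j(\bw,A_j)$, with each $G_j$ of the form in Lemma~\ref{lem:growth}. (A round with $\bv_\tau=\mathbf 0$ has $k_\tau=\tau$ and adds no hinge.) Thus $\hat A_0\preceq I$ and $\|A_{t,0}\bv\|\le1+\delta\le2$, which proves the last assertion.

Lemma~\ref{lem:growth} also shows that at any point $(\bw,A_0,\dots,A_t)$,
\[
F_t-\min F_t=\sum_j\lambda_jD_j,\qquad D_j\ge\min\{\rho_j^2/18,\ \rho_j/36\},
\]
where $D_j$ and $\rho_j$ compare $(\bw,A_j)$ with the base point $(\hat\bw,\hat A_j)$. Put $m=\bv^\top(\bw-\bw_t)$ and $\hat s_j=\|\hat A_j\bv\|$. For every $j$,
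\[
m\le\rho_j\hat s_j+\delta,\qquad\|A_j\bv\|\ge(1-\rho_j)\hat s_j,\qquad\big|\hat s_j-\|A_{t,j}\bv\|\big|\le\delta\le\eps_j/20 .
\]

Consider a scale $j>k$, so that $\hat s_j\ge\eps_j-\delta$. If $\rho_j>1/4$, then $\lambda_jD_j\ge\lambda_j/288\ge c_j\eps_j/12$. If $\rho_j\le1/4$, the choice $p=1/3$ gives
\[
\ell(m,\|A_j\bv\|)\ge\frac29\cdot\frac{3\hat s_j}4-\frac13\Big(\frac{\hat s_j}4+\delta\Big)\ge\frac{\eps_j}{12}-\delta .
\]
In both cases, $\lambda_jD_j+c_j\ell(m,\|A_j\bv\|)\ge c_j(\eps_j/12-\delta)$.

Now consider the scale $k$, if $k\ge0$. Here $\hat s_k\le1.05\,\eps_k$, so
\[
\lambda_kD_k-bm\ge\lambda_k\min\{\rho_k^2/18,\ \rho_k/36\}-1.05\,b\eps_k\rho_k-b\delta\ge-e_t-b\delta .
\]
Indeed, the linear branch dominates $1.05\,b\eps_k\rho_k$ by \eqref{eq:adm}, and the quadratic branch falls short of it by at most $\frac92(1.05\,b\eps_k)^2/\lambda_k\le e_t$.

By \eqref{eq:adm} and the choice of $\delta$, we have $(b+\sum_{j>k}c_j)\delta\le\eps_t$. Adding up the scales gives
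\[
\min(F_t+f_t)\ge\min F_t+\sum_{j=k_t+1}^t\frac{c_{t,j}\eps_j}{12}-e_t-\eps_t .
\]
Since $\Psi\ge0$ and the $\lambda_{t,j}$ do not decrease, $F_1\ge0$ and $F_{t+1}\ge F_t+f_t$. Using $\sum_{t\ge1}\eps_t=\eps_0$, we conclude that
\begin{align}
\label{eq:pot}
\min(F_T+f_T)\ge\sum_{t=1}^T\Big[\sum_{j=k_t+1}^t\frac{c_{t,j}\eps_j}{12}-e_t\Big]-\eps_0 .
\end{align}

To bound this minimum from above, take $\bw=\bu$. Let $A_j$ act as multiplication by $\eps_j/6$ on the span of the $\bv_t$, and as the identity on its orthogonal complement. Since $\eps_j\le2$,
\[
\Psi(\bu,A_j)\le\frac n2+n\Big(\frac{\eps_j^2}{72}-\frac12+\log\frac6{\eps_j}\Big)\le n\log\frac7{\eps_j}.
\]
At the same point, $f_t\le-b_tr_t+\sum_{j=k_t+1}^tc_{t,j}(r_t^-+\eps_j/24)$. Substituting into \eqref{eq:pot} yields \eqref{eq:sum}.
\end{proof}

\paragraph{From margins to regret.} We may assume $\bw^*\ne\mathbf 0$. For a given $n$, put
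\[
\bu=\frac{\sqrt n\,\bw^*}{\|\bw^*\|},\qquad\kappa=\frac{\sqrt n}{2R\|\bw^*\|},\qquad\beta=\alpha\sqrt n,\qquad
q_t=\frac{U(\bx_t,\by_t^*)-U(\bx_t,\by_t)}{2R\|\bw^*\|}\in[0,1].
\]
The choice of $\by_t$ gives $\bw_t^\top\bv_t\le0$, and so $r_t\ge\bu^\top\bv_t=\kappa g_t$. With \eqref{eq:inf}, this implies
\begin{align}
\label{eq:link}
\beta q_t\le r_t+\kappa\xi_t,\qquad r_t^-\le\kappa g_t^- .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one phase, with parameter $n$, and number its rounds from $1$. Its directions span at most $n$ dimensions, and its weights satisfy \eqref{eq:adm}. When $k_t\ge0$ we have $e_t=\gamma\eps_{k_t}/48=\gamma\eps_{k_t+1}/24$. The bracket in \eqref{eq:sum} therefore equals
\[
\frac{\eps_0}{24}-r_t^-\ \text{ if }k_t=-1,\qquad r_t-\gamma r_t^-\ \text{ if }0\le k_t<t,\qquad r_t-\frac{\gamma\eps_t}{48}\ \text{ if }k_t=t.
\]
In each case it is at least $\beta q_t-\kappa(\xi_t+\gamma g_t^-)-\eps_t$. In the last two cases this is immediate from \eqref{eq:link}. The first case occurs only if $\eps_0<2$, and then $\eps_0/24=\beta$. There we use $q_t\le1$ if $r_t\ge0$, and \eqref{eq:link} if $r_t<0$.

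Since $\sum_{j\ge0}\eps_j\log(7/\eps_j)=2\eps_0\log(14/\eps_0)$, Lemma~\ref{lem:sum} gives
\[
\beta\sum_tq_t-\kappa\sum_t(\xi_t+\gamma g_t^-)\le2\eps_0+\frac{480}\gamma n\eps_0\log\frac{14}{\eps_0}\le\frac{482}\gamma n\eps_0\log\frac{14}{\eps_0}.
\]
Next, $\eps_0\log(14/\eps_0)\le24\beta\log(1+1/\beta)$. For $\beta<1/12$ this follows from $\eps_0=24\beta$. For $\beta\ge1/12$ the left side is $2\log7$ and the right side is at least $2\log13$. Multiplying by $2R\|\bw^*\|/\beta$, we find that the total regret of the phase is at most
\[
\frac1\alpha\sum_t(\xi_t+\gamma g_t^-)+\frac{48\cdot482}{\gamma}R\|\bw^*\|B_\alpha(n).
\]
A phase with parameter $n>1$ starts only after $n/2$ independent directions have been seen. So the parameters used are distinct powers of two, each at most $2d$. For these, $B_\alpha(n)\le\sqrt{n/(2d)}\,B_\alpha(2d)$, and $B_\alpha(2d)\le2B_\alpha(d)$. The values $B_\alpha(n)$ thus sum to at most $7B_\alpha(d)$, and \eqref{eq:main} holds with $C=2\cdot10^5$.

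It remains to bound the cost of a round. The function $F_t$ has $O(tN^2)$ variables and is strongly convex with modulus $\lambda_{\min}=\min_j\lambda_{t,j}$. It therefore suffices to minimize it to additive accuracy $\lambda_{\min}\delta_t^2/2$. Let $W=1+\sum_{\tau<t}(b_\tau+\sum_jc_{\tau,j})/\lambda_{\min}$. Stationarity in $\bw$ gives $\|\hat\bw\|\le W$. If $\sigma\le1$ is the least eigenvalue of $\hat A_j$, the identity $H=\hat A_j^{-2}$ from Lemma~\ref{lem:growth} gives $\sigma^{-2}\le1+(W-1)/\sigma$, so $\sigma\ge1/W$. We may thus minimize over the convex body $\|\bw\|\le2W$, $I/(2W)\preceq A_j\preceq2I$. The logarithms of $W$, of the Lipschitz constant of $F_t$ on this body, and of the inverse accuracy are all polynomial in $N$, $t$, $\log(1/\alpha)$ and $\log(1/\gamma)$. The ellipsoid method \cite{GLS88} minimizes a convex function over such a body with a number of value and gradient evaluations polynomial in the dimension and these logarithms. This gives the stated cost, counting square roots and logarithms as single operations.
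\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}

\begin{proof}
We use the notation of Appendix~\ref{app:main} with $n=N$. Harmless feedback gives $r_t\ge0$. Since $\eps_j=2^{1-j}$ and $\lambda_{t,j}\ge2^{-j/2}$, the weights satisfy \eqref{eq:adm}, and
\[
e_t\le\frac{20}{128^2}\,2^{-k_t/2}\le\frac{2^{-(k_t+1)/2}}{576},\qquad\frac{c_{t,j}\eps_j}{24}=\frac{2^{-j/2}+\mu_{t,j}}{576}.
\]
When $k_t<t$, the term $2^{-j/2}/576$ with $j=k_t+1$ covers $e_t$. Over the rounds with $k_t=t$, the $e_t$ sum to $O(1)$. Also $\sum_j2^{-j/2}L_j=O(1)$. Lemma~\ref{lem:sum} therefore gives
\[
\sum_{t=1}^Tb_tr_t+\sum_{t=1}^T\sum_{j=k_t+1}^t\frac{\mu_{t,j}}{576}\le O(N)+N\sum_{i:\,2^i\le T}\frac{Y_{T+1,2^i}}{(i+1)^2}.
\]
For a fixed $j=2^i$, the terms of the double sum form a geometric series with sum $2N(Y_{T+1,j}-1)/(i+1)^2$. Hence, for a universal constant $C_1$,
\[
\sum_{t=1}^Tb_tr_t+N\sum_{i:\,2^i\le T}\frac{Y_{T+1,2^i}}{(i+1)^2}\le C_1N .
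\]
All terms on the left are nonnegative. Taking logarithms in $Y_{T+1,2^i}\le C_1(i+1)^2$, we obtain
\begin{align}
\label{eq:two}
\sum_{t=1}^T2^{k_t/2}r_t=O(N),\qquad M_{T+1,2^i}=O\big(N2^i\log(i+2)\big).
\end{align}
The second bound also holds when $2^i>T$, since the count is then zero.

If $\beta\ge1$, then \eqref{eq:link} and \eqref{eq:two} give $\sum_tq_t\le(\kappa/\beta)\sum_t\xi_t+O(N/\beta)$, and $N/\beta\le2B_\alpha(N)$.

If $\beta<1$, let $j=2^i$ with $i\ge0$ the least integer such that $2^{-j/2}\le\beta$. Then $j=O(\log(1+1/\beta))$. At most $j+M_{T+1,j}$ rounds have $k_t<j$, and in these we use $q_t\le1$. Over the other rounds, \eqref{eq:two} gives $\sum r_t=O(2^{-j/2}N)=O(\beta N)$, and we use \eqref{eq:link}. Altogether,
\[
\sum_tq_t\le\frac\kappa\beta\sum_t\xi_t+O\big(Nj\log(i+2)\big).
\]
Here $Nj=O(B_\alpha(N))$ and $\log(i+2)=O(\log\log\log(100+1/\beta))$.

In both cases, multiplying by $2R\|\bw^*\|/T$ gives the regret bound. Since $Y_{t,j}\le2^t$, the cost of a round is bounded as in Appendix~\ref{app:main}.
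\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
We give one instance for each of the two terms. The harder of the two proves the theorem. In each instance $\bw^*$ is drawn at random before the first round, so some fixed $\bw^*$ forces at least the expected regret. We condition throughout on the learner's internal randomness.

\emph{The noise term.} Let $\mathcal Y=\{\pm1\}$ and $\phi(\bx,y)=hy\,\be_1$ with $h=\min\{1,\Xi/(2\alpha T)\}$. Let $\bw^*=\pm\be_1$ with a uniform sign. The user always returns the presented object. This is harmless and satisfies \eqref{eq:inf} with $\xi_t=2\alpha h$. It reveals nothing, so the expected total regret is $hT=\min\{T,\Xi/(2\alpha)\}$.

\emph{The noise-free instance.} Let $m=\min\{\lfloor(N-1)/2\rfloor,T\}\ge\min\{N,T\}/4$. We will choose integers $L\ge1$ and $1\le k\le\lceil m/2\rceil$ such that $mL\le T$ and, with $K=2^L-1$,
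\begin{align}
\label{eq:cond}
10\alpha K^2\sqrt k\le1\qquad\text{or}\qquad K=k=1 .
\end{align}
Independently draw $\theta_1,\dots,\theta_m$ uniformly from the grid $\Gamma=\{1/K,2/K,\dots,1\}$ and $\sigma_1,\dots,\sigma_m$ uniformly from $\{\pm1\}$. With orthonormal vectors $\be_0,\be_1,\dots,\be_m,\be_1',\dots,\be_m'$, let
\[
\bw^*=\frac1{\sqrt{3m}}\Big(\sqrt m\,\be_0+\sum_i\theta_i\be_i+\sum_i\sigma_i\be_i'\Big),\qquad\text{so that }\|\bw^*\|\le1 .
\]
A context is a pair $(i,P)$ with $1\le i\le m$ and $0\le P\le m-k$. An object is a pair $(a,\eta)\in\Gamma\times\{\pm1\}^k$. With $h_l=\max\{1/l,1/\sqrt k\}$, the features are
\[
\phi=\frac12\Big(-\frac{a^2}{2\sqrt m}\,\be_0+a\,\be_i+\sum_{l=1}^kh_l\eta_l\,\be'_{P+l}\Big).
\]
They satisfy $\|\phi\|^2\le\frac14(\frac14+1+\frac{\pi^2}6+1)\le1$. Call position $l$ \emph{wrong} if $\eta_l\ne\sigma_{P+l}$. In units of $1/(2\sqrt{3m})$, the regret of $(a,\eta)$ is
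\begin{align}
\label{eq:lbreg}
\tfrac12(a-\theta_i)^2+2\sum_{l\text{ wrong}}h_l\ \le\ 5\sqrt k,
\end{align}
where we used $h_l\le1/\sqrt l$.

Play proceeds in stages $i=1,2,\dots$, starting with $P=0$. Stage $i$ repeats the context $(i,P)$ for at most $L$ rounds. The user answers $(a,\eta)$ as follows.
\begin{itemize}
\item If $a\ne\theta_i$, she moves $a$ one grid step toward $\theta_i$ and keeps $\eta$. This gains at least $1/(2K^2)$ units.
\item If $a=\theta_i$, she scans the positions $1,2,\dots$ in order. She stops at the first $\tau$ such that at least $\tau/4$ of the first $\tau$ positions are wrong, or else at $\tau=k$. She corrects the wrong positions that she has scanned. This either gains at least $2(\tau/4)(1/\tau)=1/2$ units or produces the optimal object. The stage then ends, and $P$ increases by $\tau$.
\end{itemize}
By \eqref{eq:cond} and \eqref{eq:lbreg}, this feedback is $\alpha$-informative with zero slack. Play stops after stage $m$, or as soon as $P>m-k$. It lasts at most $mL\le T$ rounds. Any remaining rounds use an extra context with $\phi\equiv\mathbf 0$.

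\emph{Its regret.} Each $\tau$ is a stopping time of the scan. So, given the past, the signs $\sigma_{P+1},\dots,\sigma_m$ are always independent and uniform. Each round of play thus has conditional expected regret at least $\sum_lh_l\ge\sqrt k$ units.

At the start of stage $i$, the value $\theta_i$ is uniform given the past. Until the learner guesses it, each answer carries one bit. The guesses in the first $L-1$ rounds therefore come from a binary tree with $2^{L-1}-1<K/2$ nodes. So each stage that is played lasts $L$ rounds with conditional probability at least $1/2$.

During a scan, the sum $\sum_{l}(\mathbf 1[l\text{ wrong}]-1/4)$ has drift $1/4$ per step and is at most $3/4$ when the scan stops. By Wald's identity, $\tau$ has conditional expectation at most $3$. Let $J$ be the number of stages played and $P_{\rm end}$ the final value of $P$. Then $\mathbf E[P_{\rm end}]\le3\,\mathbf E[J]$. Either $J=m$ or $P_{\rm end}\ge m-k+1\ge m/2$. Hence $J+2P_{\rm end}\ge m$, and $\mathbf E[J]\ge m/7$. The expected total regret is therefore at least
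\begin{align}
\label{eq:lbtotal}
\frac m7\cdot\frac L2\cdot\frac{\sqrt k}{2\sqrt{3m}}\ \ge\ \frac{L\sqrt{mk}}{50}.
\end{align}

\emph{The parameters.} If $\alpha\sqrt m\ge1/40$, take $L=1$ and
\[
k=\max\big\{1,\ \min\{\lceil m/2\rceil,\lfloor1/(100\alpha^2)\rfloor\}\big\}.
\]
Then \eqref{eq:cond} holds, and $k\ge\min\{m/2,\,1/(200\alpha^2)\}\ge1/(3200\alpha^2)$. So \eqref{eq:lbtotal} is $\Omega(\sqrt m/\alpha)$, and hence $\Omega(B_\alpha(m))$.

If $\alpha\sqrt m<1/40$, take $k=\lceil m/2\rceil$ and
\[
L=\min\Big\{\Big\lfloor\frac Tm\Big\rfloor,\ \Big\lfloor\log_4\frac1{10\alpha\sqrt m}\Big\rfloor\Big\}\ge1 .
\]
Again \eqref{eq:cond} holds, and \eqref{eq:lbtotal} is $\Omega(mL)=\Omega(\min\{T,B_\alpha(m)\})$.

Since $B_\alpha(m)\ge B_\alpha(\min\{N,T\})/4$, the proof is complete.
\end{proof}

\end{document}
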